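\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Acut}{\mathcal A_{\mathrm{cut}}^{(n)}}
\newcommand{\cD}{\overline{\mathbb D}}
\newcommand{\II}{\mathbb I}
\newcommand{\OO}{\mathcal O}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\VLV}{\mathcal{VLV}}

\begin{document}

\title{The Exact Number of Cayley Factors\\ for the Spectral-Cut Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stable real-rational $n\times n$ matrices whose spectrum avoids
$(-\infty,0]$ throughout the closed unit disk. These are the normalized
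closed-loop matrices of stabilized affine coprime-factor segments. Qiu
showed that each is unimodularly similar to a product of two Cayley
transforms of strict Schur functions, that is, of two strictly positive
real matrices. We determine how many factors are needed when no similarity
is allowed. For real-rational factors of size $n$ and unrestricted McMillan
degree, the least number that serves the whole class is two for $n=1$, five
for $n=2,3,4$, and four for every $n\geq5$. The obstruction to four factors
comes from a local triangular form whose constants depend only on $n$. For
the class of all stable real-rational matrices of determinant one, the
least number is five for every $n\geq4$.
\end{abstract}

\section{Introduction}

The subject of this paper is the factorization of a stable transfer matrix
into a short cascade of strictly positive real (SPR) matrices. The matrices
to be factored come from simultaneous stabilization. A controller that
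stabilizes one endpoint of an affine segment of right-coprime factors
stabilizes the whole segment exactly when the quotient
$A=\Delta_0^{-1}\Delta_1$ of the endpoint closed-loop matrices has no
eigenvalue in $(-\infty,0]$ on the closed disk. Qiu \cite{Qiu} proved that
this spectral-cut condition is equivalent to a factorization
\begin{equation}
A=U^{-1}P_1P_2U,
\label{eq:qiu}
\end{equation}
with $U$ unimodular and $P_1,P_2$ SPR. His decision procedure and his
stabilizer atlas both rest on \eqref{eq:qiu}.

For scalar functions $U$ cancels. For constant matrices it can be absorbed,
since $U^{-1}P_1P_2U=(U^{-1}P_1U^{-*})(U^*P_2U)$. Neither argument applies
to matrix functions, because $U^*$ is not analytic. We therefore ask
whether $U$ can be replaced by a bounded number of further SPR factors, and
what the least total is.

For constant matrices such counts are classical. Ballantine
\cite{Ballantine} wrote every real matrix of positive determinant as a
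product of five positive definite ones, and accretive products are treated
in \cite{BJ,Wu}. Abdelgalil and Georgiou have revisited Ballantine's
theorem with control applications in view, and have studied an analogue for
diffeomorphisms \cite{AG1,AG2}. Phillips \cite{Phillips} considered
factorization lengths for continuous matrix functions. These works do not
require the factors to be analytic in a frequency variable. In robust SPR
synthesis they must be, and a stable segment of scalar polynomials is known
to have a common SPR multiplier \cite{Anderson,YW}. That is essentially the
case $n=1$ of our question.

A second line of work concerns triangular factors. Sourour \cite{Sourour}
showed that a nonscalar matrix of determinant one over a field is similar
to a product of two unitriangular matrices. He also used such
factorizations to recover Ballantine's results. Over a commutative ring of
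stable rank one, four unitriangular factors suffice without a similarity
\cite{VSS}, and the complex disk algebra is such a ring \cite{JMW}. We
borrow the passage through triangular factors, and the induction on the
size, from this literature; see also \cite{DV}. The stable-rank theorem
does not apply here, since parity interlacing \cite{YBL} prevents the real
stable ring from having stable rank one.

Two things are thus missing: control of the real sign obstructions during
the induction, and a lower bound valid for SPR factors of arbitrary degree
and conditioning. We supply both and obtain three results.

\begin{enumerate}
\item \emph{The exact count.} With real-rational factors, the spectral-cut
class requires two factors for $n=1$, five for $n=2,3,4$, and four for
$n\geq5$ (Theorem~\ref{thm:main}). In particular the similarity in
\eqref{eq:qiu} cannot be dropped for any $n\geq2$.

\item \emph{A local triangular form.} If a product of four SPR matrices
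equals the identity at the origin, then in a suitable constant real basis
it is locally a product of three triangular matrices with slowly varying
diagonal (Proposition~\ref{prop:local}). The radius and the constants
depend only on $n$.

\item \emph{The count without the cut.} For $n\geq4$, the stable
real-rational matrices of determinant one require exactly five factors
(Theorem~\ref{thm:SL}).
\end{enumerate}

In all statements the factors have the same size as the product. Their
McMillan degrees are not restricted, and no degree bound is asserted.

\section{Problem formulation and standard reductions}

\subsection{The factor count}

Let $\cD$ be the closed unit disk and put $\II=[-1,1]$. Let $\OO$ be the
ring of functions holomorphic near $\cD$ and real on $\II$, and let
$\mathcal R$ be its subring of rational functions. Zeros are always taken
in $\cD$. A matrix $P\in\OO^{n\times n}$ is \emph{SPR} if $P+P^*>0$ on
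$\cD$; its inverse is then SPR too. The rational SPR matrices are exactly
the Cayley transforms $(I+Q)(I-Q)^{-1}$ with $Q\in\mathcal R^{n\times n}$
and $\lVert Q\rVert_\infty<1$.

Write $\mathcal P_n^k$ for the set of products of $k$ rational SPR matrices
of size $n$. These sets increase with $k$. As in \cite{Qiu}, put
\[
\Acut=\{A\in\mathcal R^{n\times n}:\
\sigma(A(z))\cap(-\infty,0]=\emptyset\ \text{ for all }z\in\cD\}.
\]

\begin{thm}[Exact factor count]\label{thm:main}
The least $k$ for which $\Acut\subset\mathcal P_n^k$ is
\[
\kappa(n)=
\begin{cases}
2,&n=1,\\
5,&n=2,3,4,\\
4,&n\geq5.
\end{cases}
\]
\end{thm}

The upper bounds are proved in Sections~\ref{sec:five} and~\ref{sec:four},
and the lower bounds in Section~\ref{sec:lower}.

\subsection{Four standard facts}

The following tools are classical. We state them in the form needed below.

\begin{enumerate}
\item \emph{Divisibility.} Every nonzero element of $\OO$ is a real
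polynomial times a unit, so $\OO$ is a principal ideal domain. A nowhere
zero column $\gamma\in\OO^m$ has a left inverse. The rows that annihilate
$\gamma$ are generated by the rows of an $(m-1)\times m$ matrix $N_\gamma$
of full rank on $\cD$.

\item \emph{Selection.} If $\Omega\subset\II\times\mathbb R^d$ is
relatively open and all its fibers over $\II$ are nonempty and convex, then
$\Omega$ contains the graph of a real polynomial map. This follows from a
partition of unity and the Weierstrass theorem.

\item \emph{General position.} Let $\mathcal Z$ be a complex analytic
subset of $\Omega\times\mathbb C^d$ of dimension less than $d$, where
$\Omega$ is a neighborhood of $\cD$. Then $\cD\times\{s\}$ misses
$\mathcal Z$ for an open dense set of $s\in\mathbb R^d$. Indeed, by
stratification and the rank theorem, the projection of $\mathcal Z$ is
covered by countably many complex submanifolds of dimension less than $d$.
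Each of them meets $\mathbb R^d$ in a null set.

\item \emph{Parity interlacing} \cite{YBL}. Let $a,c,f\in\OO$, where
$a\not\equiv0$ and $a,c$ have no common zero. Suppose that $f$ has a zero
strictly between any two consecutive zeros of $a$ in $\II$ at which $c$ has
opposite signs. Then $c+\tau a$ divides $f$ for some $\tau\in\OO$. To see
this, choose one such zero $y$ in each of those intervals and put
$q=\prod(z-y)$. The function $c/q$ has a single sign at the real zeros of
$a$. Hermite interpolation of a logarithm gives a real polynomial $h$ with
$\pm qe^h\equiv c\pmod a$.
\end{enumerate}

\subsection{From triangular factors to Cayley factors}

It is enough to find SPR factors over $\OO$. If their product $A$ is
rational, replace all factors but the last by close Taylor polynomials and
solve for the last one. It is rational and remains SPR.

Let $S\in\GL_n(\mathbb R)$. The set $\mathcal P_n^k$ is invariant under
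$A\mapsto S^{-1}AS$ for even $k$, and under $A\mapsto S^TAS$ for odd $k$.
For this, apply the congruences $P\mapsto S^TPS$ and
$P\mapsto S^{-1}PS^{-T}$ alternately to the factors.

Let $\mathcal L$ and $\mathcal V$ denote the groups of lower and upper
unitriangular matrices over $\OO$.

\begin{lem}[Diagonal scaling]\label{lem:scaling}
Let $W_1,\ldots,W_m\in\mathcal L\cup\mathcal V$, let $G$ be diagonal and
SPR, and let $\Lambda$ be a constant positive diagonal matrix. Then
$W_1\cdots W_mG^{m+1}\Lambda$ is a product of $m+1$ SPR matrices.
\end{lem}

\begin{proof}
For $m=0$ the matrix $G\Lambda$ is SPR. For $m\geq1$, a constant positive
diagonal $T$ with rapidly increasing or decreasing entries makes
$T^{-1}W_1T$ as close to $I$ on $\cD$ as we please. Hence
\[
P=W_1GT^2=T\,(T^{-1}W_1T\,G)\,T
\]
is SPR for a suitable $T$. Diagonal units normalize $\mathcal L$ and
$\mathcal V$, so $P^{-1}$ times the given product has the same form with
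$m-1$ in place of $m$.
\end{proof}

Call $A\in\SL_n(\OO)$ \emph{cut-free} if $A(x)$ has no negative eigenvalue
for $x\in\II$. For $A\in\Acut$, use the principal logarithm to write
\begin{equation}
A=dA_0,\qquad d=\exp\bigl(n^{-1}\operatorname{tr}\log A\bigr)\in\OO.
\label{eq:normalize}
\end{equation}
Here $d>0$ on $\II$ and $\lvert\arg d\rvert<\pi$ on $\cD$. Thus $A_0$ is
cut-free, and $d^{1/k}$ is SPR for $k\geq2$. If $A_0(z)$ is a scalar
matrix, then $A_0(z)=I$. For $n=1$ we obtain $\kappa(1)\leq2$. Equality
holds because $(1+\frac9{10}z)^2$ avoids the cut and is not SPR.

\section{Five factors in every dimension}
\label{sec:five}

\subsection{Reduction of the size}

Let $n\geq3$ and $A=I+gB\in\SL_n(\OO)$, with $g\in\OO\setminus\{0\}$ and
$B\in\OO^{n\times n}$. The choice $g=1$ is allowed. Split off the first
coordinate,
\[
B=\begin{bmatrix}\alpha&\beta\\ \gamma&F\end{bmatrix},\qquad E=I+gF,
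\]
and suppose that $\gamma$ is nowhere zero. Choose a row $u$ with
$u\gamma=\alpha$ and put $h=uE-g\beta$. Direct multiplication gives
\begin{equation}
A=\begin{bmatrix}1&u\\0&I\end{bmatrix}
\begin{bmatrix}1&0\\g\gamma&I\end{bmatrix}
\begin{bmatrix}1&0\\0&A'\end{bmatrix}
\begin{bmatrix}1&-h\\0&I\end{bmatrix},
\qquad A'=I+gB',\quad B'=F+\gamma h.
\label{eq:reduction}
\end{equation}
We call $A'\in\SL_{n-1}(\OO)$ a \emph{reduction} of $A$. Replacing $u$ by
$u+v$, where $v\gamma=0$, has the effect
\begin{equation}
B'\longmapsto B'+\gamma vA',\qquad A'\longmapsto(I+g\gamma v)A'.
\label{eq:freedom}
\end{equation}

Let $\mathcal T_n$ be the set of matrices $L_1V_1L_2V_2\Lambda$ with
$L_i\in\mathcal L$, $V_i\in\mathcal V$, and $\Lambda$ constant positive
diagonal. The two groups of block unitriangular matrices that occur in
\eqref{eq:reduction} are normalized by $1\oplus\GL_{n-1}(\OO)$. The factors
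of $A'$ can therefore be merged with them. Consequently
$A'\in\mathcal T_{n-1}$ implies $A\in\mathcal T_n$, and $A'\in\VLV$ implies
$A\in\VLV$. The latter implication also holds up to constant real
similarity.

\begin{lem}[Cut-free reduction]\label{lem:cutfree}
If $A$ is cut-free and $\gamma$ is nowhere zero, then $A$ has a cut-free
reduction.
\end{lem}

\begin{proof}
Start from any reduction and take $v=sN_\gamma$ in \eqref{eq:freedom}. At a
point $x\in\II$ the requirement is that $\det(\lambda I+A')>0$ for all
$\lambda\geq0$. This spectral condition is open in $(x,s)$. It is convex in
$s$, because the determinant is affine under rank-one changes with the
fixed column $\gamma$. By selection, it remains to satisfy it at each $x$
separately.

If $g(x)=0$, then $A'(x)=I$. Otherwise $A'(x)$ ranges over all real
matrices $E+\gamma k$ of determinant one, with $k$ a row. By pole
assignment \cite{Wonham}, the controllable eigenvalues of $(E,\gamma)$ can
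be placed at any real locations, and there is at least one of them. An
uncontrollable eigenvalue has a left eigenvector $\phi$ with
$\phi\gamma=0$. Then $(0,\phi)$ is a left eigenvector of $A(x)$ for the
same eigenvalue. The uncontrollable eigenvalues therefore avoid the cut and
have positive product. Place all the others at the positive number that
makes the determinant one.
\end{proof}

\subsection{Four triangular factors}

\begin{lem}[Size two]\label{lem:two}
Let $A\in\SL_2(\OO)$. If $A(x)e_1$ is not a negative multiple of $e_1$ for
any $x\in\II$, then $A\in\mathcal T_2$.
\end{lem}

\begin{proof}
Write $Ae_1=(a,c)^T$. We claim that some $c+\tau a$ divides
$a-\varepsilon$ for some constant $\varepsilon>0$. If $a\equiv0$, then $c$
is a unit. Otherwise consider consecutive real zeros of $a$ at which $c$
has opposite signs. Between them $c$ vanishes at some point, and $a>0$
there. For small $\varepsilon$, the function $a-\varepsilon$ thus has a
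zero in each of these finitely many intervals, and parity interlacing
proves the claim.

One lower and one upper row operation now turn the $(1,1)$ entry into
$\varepsilon$. The resulting matrix lies in
$\mathcal{LV}\operatorname{diag}(\varepsilon,\varepsilon^{-1})$.
\end{proof}

\begin{prop}[Five factors]\label{prop:five}
For $n\geq2$, every cut-free matrix lies in $\mathcal T_n$. Consequently
$\Acut\subset\mathcal P_n^5$.
\end{prop}

\begin{proof}
Lemma~\ref{lem:two} covers $n=2$. Let $n\geq3$, and split the first column
of $A$ into its top entry $a$ and the rest $c$. Left multiplication by
\begin{equation}
L_\ell=\begin{bmatrix}1&0\\ \ell&I\end{bmatrix}
\label{eq:Lell}
\end{equation}
does not affect membership in $\mathcal T_n$, and it replaces $c$ by
$c+\ell a$. For each $z$, at most one $\ell\in\mathbb C^{n-1}$ makes this
column vanish. By general position, there are arbitrarily small real
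constants $\ell$ for which it is nowhere zero. The matrix remains cut-free,
so Lemma~\ref{lem:cutfree} with $g=1$ completes the induction. The last
assertion follows from \eqref{eq:normalize} and Lemma~\ref{lem:scaling}
with $G=d^{1/5}I$.
\end{proof}

\section{Four factors from dimension five on}
\label{sec:four}

To save a factor we must give up the operation \eqref{eq:Lell} and reach
$\VLV$. The points where $A=I$ can then no longer be removed, and the
function $g$ keeps track of them.

\subsection{Regular matrices}

Let $\mathcal D$ be the algebraic set of complex matrices that differ from
a scalar matrix by a matrix of rank at most one. Call a cut-free matrix
$A=I+gB$ \emph{regular} if $B(z)$ is nonscalar for every $z\in\cD$ and
$B(z_0)\notin\mathcal D$ for some $z_0\in\cD$. The latter condition then
holds at all but finitely many points.

\begin{lem}[Regular reduction]\label{lem:regular}
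Let $A=I+gB$ be regular of size $n\geq3$.
\begin{enumerate}
\item[(i)] The real vectors that are eigenvectors of no $B(z)$, $z\in\cD$,
contain an open dense set. The same holds for left eigenvectors.
\item[(ii)] If $n\geq4$, then after a constant real similarity $A$ has a
regular reduction.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The fiber of $\{(z,s):B(z)s\wedge s=0\}$ over $z$ is the union of the
eigenspaces of $B(z)$. Its dimension is at most $n-1$, and it is at most
$n-2$ for all but finitely many $z$. The set therefore has dimension less
than $n$, and general position applies. The same argument applies to $B^T$.

(ii) Choose the first basis vector as in (i), and outside the range of
$B(z_0)-\lambda I$ for every eigenvalue $\lambda$. Then $\gamma$ is nowhere
zero, and at $z_0$ the matrix $[\,\gamma\ \ F-\lambda I\,]$ has rank at
least two for every $\lambda\in\mathbb C$. Take a cut-free reduction and
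perturb it by $v=sN_\gamma$, with a small constant $s\in\mathbb R^{n-2}$.
It remains cut-free.

For fixed $z$, distinct complex values of $s$ give matrices $B'(z)$ whose
difference has rank one. At most one of them is scalar. Since $n-2\geq2$,
general position makes $B'$ nowhere scalar for an open dense set of $s$.

At $z_0$, the matrix $N_\gamma(B'-\lambda I)=N_\gamma(F-\lambda I)$ does
not depend on $s$. It is nonzero for every $\lambda$, and it has rank
$n-2\geq2$ for all but finitely many $\lambda$. For an exceptional
$\lambda$, the condition $\operatorname{rank}(B'-\lambda I)\leq1$ forces
all rows of $B'-\lambda I$ into one fixed line. This confines $s$ to an
affine line. Avoiding finitely many lines gives $B'(z_0)\notin\mathcal D$.
\end{proof}

\subsection{The sign condition in size three}

For $A=I+gB\in\SL_3(\OO)$ put $\widetilde B=BA^{-1}$, so that
$A^{-1}=I-g\widetilde B$. Define
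\[
p=B_{31},\qquad q=\widetilde B_{31},\qquad
\mu=B_{21}B_{32}-B_{22}B_{31}.
\]
The cofactor formula for $(A^{-1})_{31}$ gives
\begin{equation}
p-q=g\mu.
\label{eq:pq}
\end{equation}
Hence the pairs $(\mu,p)$ and $(\mu,q)$ have the same common zeros. These
are the points where $e_1$ is an eigenvector of $B$ or $e_3^T$ is a left
eigenvector. A \emph{gap} is an open interval between consecutive zeros of
$pq$ in $\II$.

\begin{lem}[Size three]\label{lem:three}
Suppose that $pq\not\equiv0$ and that $\mu,q$ have no common zero. Suppose
also that each gap satisfies one of the following conditions:
\begin{enumerate}
\item[(a)] $\mu$ has a zero in the gap;
\item[(b)] throughout the gap, $pq<0$ and $A$ has no negative eigenvalue.
\end{enumerate}
Then $A\in\VLV$.
\end{lem}

\begin{proof}
The column $(B_{21},p)^T$ is nowhere zero, so there is a reduction
$A'=I+gB'$. Put $\eta=B'_{21}$. We have
\begin{equation}
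B_{21}\eta-pB'_{11}=\mu,\qquad
\widetilde B_{21}\eta+qB'_{22}=\mu.
\label{eq:eta}
\end{equation}
For the first identity, multiply the first column of $B'=F+\gamma h$ by the
row $(-p,B_{21})$. For the second, compute $A^{-1}e_1$ from
\eqref{eq:reduction}. This gives
$A'(\widetilde B_{21},q)^T=(B_{21},p)^T$, and the last entry of that
equation combines with \eqref{eq:pq}.

By \eqref{eq:eta}, $\eta$ has no common zero with $pq$. Taking
$v=\tau(-p,B_{21})$ in \eqref{eq:freedom} replaces $\eta$ by
$\eta+\tau p(g\mu-p)=\eta-\tau pq$. Thus $\eta$ can be changed freely
modulo $pq$.

We show that $\eta$ has the same sign at the two ends of a gap of type (b).
On that gap put
\[
\theta=\frac{p}{p-q}\in(0,1),\qquad K=(1-\theta)B+\theta\widetilde B.
\]
Then $K_{31}=0$. Suppose that $K_{21}$ also vanishes at a point of the gap.
There $e_1$ is an eigenvector of $gK=(1-\theta)(A-I)+\theta(I-A^{-1})$, so
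\[
\bigl((1-\theta)A^2+\nu A-\theta I\bigr)e_1=0
\]
for some real $\nu$. This quadratic has one negative and one positive root.
The negative root is not an eigenvalue of $A$, so $e_1$ is an eigenvector
of $A$ and $gp=0$. By \eqref{eq:pq}, this is impossible where $pq<0$. Hence
$K_{21}$ has no zero in the gap, and by \eqref{eq:pq} neither has $\mu$.

The bounded meromorphic function $\theta$ extends to the ends of the gap.
The quantity $(1-\theta)p=-\theta q$ has modulus at most
$\min(\lvert p\rvert,\lvert q\rvert)$, so it vanishes there. By
\eqref{eq:eta}, $K_{21}\eta=\mu\neq0$ at both ends. The two signs of $\eta$
therefore agree.

Parity interlacing, with $(a,c,f)=(pq,\eta,\mu)$, now provides a reduction
in which $\eta$ divides $\mu$. Since $\eta$ and $p$ are coprime,
\eqref{eq:eta} shows that $\eta$ divides $B'_{11}$. One upper row operation
then makes $A'_{11}=1$. Thus $A'\in\VLV$, and so $A\in\VLV$.
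\end{proof}

The spectral cut takes care of the gaps where $pq<0$. In the other gaps we
create a zero of $\mu$, using the freedom left in the reduction from size
four.

\begin{prop}[Three triangular factors]\label{prop:VLV}
A regular matrix of size $n\geq4$ is similar, by a constant real matrix, to
an element of $\VLV$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:regular}, we may assume that $n=4$ and that there is a
regular reduction. Denote this $3\times3$ reduction by $A=I+gB$, and let
$\gamma\in\OO^3$ be the column used to form it. By \eqref{eq:freedom}, it
suffices to place one of the matrices $(I+g\gamma v)A$, $v\gamma=0$, in
$\VLV$.

Choose the constant basis of $\mathbb R^3$ so that $\mu,q$ have no common
zero and none of
\[
p,\qquad q,\qquad m=\gamma_3\det[\,e_1\ \ \gamma\ \ Be_1\,]
\]
vanishes identically. A generic basis has these properties. The first is
Lemma~\ref{lem:regular}(i). For the others, work at a point where $g\neq0$
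and $B\notin\mathcal D$. There $B$ and $\widetilde B$ are nonscalar, and
$\gamma\neq0$. If $\det[\,s\ \gamma\ Bs\,]$ vanished for all $s$, then $B$
would induce a scalar on $\mathbb C^3/\mathbb C\gamma$ and would lie in
$\mathcal D$.

For a real polynomial $\varphi$, take $v=\varphi p\,(0,-\gamma_3,\gamma_2)$
and $A_\varphi=(I+g\gamma v)A$. Since $ve_1=0$, the first column of the
inverse is unchanged. The quantities attached to $A_\varphi$ are therefore
\[
p_\varphi=p\,(1+\varphi gm),\qquad q_\varphi=q,\qquad
\mu_\varphi=\mu+\varphi pm.
\]
In each gap of $A$ with $pq>0$, fix a nondegenerate subinterval $[x',x'']$
on which $gm\neq0$. By selection, choose $\varphi$ so that
\begin{itemize}
\item $1+\varphi gm>0$ on $\II$;
\item $1+\varphi gm<q/p$ at each $x'$, and $1+\varphi gm>q/p$ at each
$x''$;
\item $\lvert\varphi\rvert<\varepsilon$ wherever $pq\leq0$ on $\II$, with
$\varepsilon$ so small that $A_\varphi$ has no negative eigenvalue there.
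\end{itemize}
The first condition preserves the gaps and the sign of $pq$. The second
gives a point of $(x',x'')$ where $p_\varphi=q$, and hence $\mu_\varphi=0$.
The third makes the remaining gaps of type (b).

Finally, $\mu\neq0$ at the finitely many zeros of $q$ in $\cD$. Adding a
small generic constant to $\varphi$ makes $\mu_\varphi\neq0$ there as well,
and keeps the three conditions. Lemma~\ref{lem:three} now applies to
$A_\varphi$.
\end{proof}

\subsection{Rank-one perturbations of a scalar}

The restriction $n\geq5$ is needed only for matrices with all values in
$\mathcal D$.

\begin{prop}[Four factors]\label{prop:four}
If $n\geq5$, then $\Acut\subset\mathcal P_n^4$.
\end{prop}

\begin{proof}
Let $A\in\Acut$. Constant real similarities may be used freely.

\emph{Some value of $A$ lies outside $\mathcal D$.} In
\eqref{eq:normalize}, write $A_0=I+gB$, where $g$ is a greatest common
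divisor of the entries of $A_0-I$. Then $B$ is nowhere zero. It is
nonscalar where $g\neq0$, because the only scalar value of $A_0$ is $I$. It
is also nonscalar where $g=0$, because $\det(I+gB)=1$ makes
$\operatorname{tr}B$ divisible by $g$. Hence $A_0$ is regular. Apply
Proposition~\ref{prop:VLV} and Lemma~\ref{lem:scaling} with $G=d^{1/4}I$.

\emph{All values of $A$ lie in $\mathcal D$.} The case $A=dI$ is immediate.
Otherwise choose the basis so that $A_{21}\not\equiv0$. Where
$A_{21}\neq0$, the number $\alpha$ with
$\operatorname{rank}(A-\alpha I)\leq1$ is $A_{33}-A_{23}A_{31}/A_{21}$.
This rational function is an eigenvalue of $A$, so it is bounded and
belongs to $\mathcal R$. By divisibility,
\[
A=\alpha I+g\,xy^T,\qquad g\in\OO,\quad x,y\in\OO^n\text{ nowhere zero}.
\]
Put $t=y^Tx$. Both $\alpha$ and $\beta=\alpha+gt$ are eigenvalues of $A$,
so they avoid the cut.

In a generic constant basis, the pairs $(x_{n-1},x_n)$ and $(y_1,y_2)$ are
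nowhere zero. Conjugation by $W\in\mathcal V$ replaces $(x,y^T)$ by
$(Wx,y^TW^{-1})$. Since $n-1>3$, we can add multiples of $x_{n-1}$ and
$x_n$ to the first three entries and obtain $(x_1,x_2,x_3)=(0,0,1)$. This
leaves $y_1$ and $y_2$ unchanged.

Next choose a column $e$, supported on the first two coordinates, with
$y^Te=1$. Put
\[
f=(0,0,y_3-t,y_4,\ldots,y_n).
\]
Then $fx=0$. The matrix $W=I+ef\in\mathcal V$ fixes $x$ and changes $y^T$
into $(y_1,y_2,t,0,\ldots,0)$. Now $x_iy_i=0$ for $i\neq3$, so the leading
principal minors of the conjugated matrix equal those of
$D=\operatorname{diag}(\alpha,\alpha,\beta,\alpha,\ldots,\alpha)$. Gaussian
elimination places that matrix in $\mathcal{LV}D$. Hence $A\in\VLV\,D$, and
Lemma~\ref{lem:scaling} applies with $G=D^{1/4}$.
\end{proof}

\section{Local triangular form and separating examples}
\label{sec:lower}

For an SPR matrix $P$, put $b=\bigl(\tfrac12(P(0)+P(0)^T)\bigr)^{1/2}$. The
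classical Harnack estimate reads
\begin{equation}
P(z)=P(0)+bK(z)b,\qquad
\lVert K(z)\rVert\leq\frac{2\lvert z\rvert}{1-\lvert z\rvert}
\quad(\lvert z\rvert<1).
\label{eq:harnack}
\end{equation}
It is the Schwarz lemma for the inverse Cayley transform of $I+K$. Below,
$r_n$ and $C_n$ denote positive constants that depend only on $n$ and may
change from line to line.

\subsection{Three factors do not suffice}

\begin{prop}[Unipotent example]\label{prop:notthree}
If $n\geq2$, then $\Acut\not\subset\mathcal P_n^3$.
\end{prop}

\begin{proof}
Choose nonzero real numbers $c_1,\ldots,c_n$ with sum zero, and put
\[
x(w)=(w^{j-1})_{j=1}^n,\qquad y(w)=(c_jw^{n-j})_{j=1}^n,\qquad
N(w)=w\,x(w)y(w)^T.
\]
Since $y^Tx=0$, the matrix $A_t(z)=I+N(tz)$ has spectrum $\{1\}$, and
$A_t(0)=I$.

Suppose that $A_t\in\mathcal P_n^3$ for all positive integers $t$. Then
$F_tA_tH_t=P_t$ for SPR matrices $F_t,H_t,P_t$. Scale them so that
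$\lVert F_t(0)\rVert=\lVert H_t(0)\rVert=1$; then
$\lVert P_t(0)\rVert\leq1$. Along a subsequence, $F_t(0)\to F\neq0$ and
$H_t(0)\to H\neq0$. Evaluate at $z=w/t$ and use \eqref{eq:harnack}. In the
limit, $F(I+N(w))H=FH$ for every $w$. Hence $Fx\equiv0$ or $y^TH\equiv0$.
Both are impossible, since the entries of $x$, and those of $y$, are
linearly independent.
\end{proof}

\subsection{The structure of a fourfold product}

Let $X_0\in\GL_n(\mathbb R)$. List the moduli of its eigenvalues in
decreasing order, and cut the list into groups wherever the ratio of
consecutive terms exceeds $4$. Let $\rho_a$ be the largest modulus in group
$a$, and let $\pi_a$ be the spectral projection of that group. These
projections are real. Put
\[
H=\sum_a\rho_a^{1/2}\pi_a .
\]

\begin{lem}[Two-factor normal form]\label{lem:normal}
Let $X$ be a product of two SPR matrices with $X(0)=X_0$. There is an inner
product on $\mathbb R^n$ for which the ranges of the $\pi_a$ are mutually
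orthogonal and, for $\lvert z\rvert<r_n$,
\[
X(z)X_0^{-1}=(I+E_1(z))\,H\,(I+E_2(z))\,H^{-1},\qquad
\lVert E_j(z)\rVert_*\leq C_n\lvert z\rvert .
\]
Here $\lVert\cdot\rVert_*$ is the induced operator norm on $\mathbb C^n$.
\end{lem}

The estimates are given in Appendix~\ref{app:normal}. The inner product
depends on the two factors, whereas $H$ depends only on $X_0$.

\begin{prop}[Local triangular form]\label{prop:local}
Let $A$ be a product of four SPR matrices with $A(0)=I$. There are
$S\in\GL_n(\mathbb R)$ and a lower unitriangular matrix $L$, holomorphic on
$\lvert z\rvert<r_n$ and real on the real axis, such that every leading
principal minor of
\[
L(z)^{-1}S^{-1}A(z)SL(z)
\]
differs from $1$ by at most $C_n\lvert z\rvert$ on that disk.
\end{prop}

\begin{proof}
Write $A=P_1P_2P_3P_4=XY^{-1}$, with $X=P_1P_2$ and $Y=P_4^{-1}P_3^{-1}$.
Then $X(0)=Y(0)=X_0$, so Lemma~\ref{lem:normal} applies to $X$ and to $Y$
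with the same $H$. On the range of each $\pi_a$, choose a real basis
orthogonal for both inner products. Order the ranges by decreasing
$\rho_a$, and let $S$ be the resulting basis matrix. We work in this basis,
in which $H$ is diagonal and nonincreasing.

Principal minors do not change when basis vectors are rescaled. In treating
$X$ we may therefore take the basis orthonormal for its inner product. Put
$[j]=\{1,\ldots,j\}$ and $H_J=\prod_{i\in J}H_{ii}$. By the Cauchy--Binet
formula, the $j$th leading minor of $XX_0^{-1}$ is
\[
\sum_{\lvert J\rvert=j}\det(I+E_1)_{[j],J}\;\frac{H_J}{H_{[j]}}\;
\det(I+E_2)_{J,[j]} .
\]
Since $H_J\leq H_{[j]}$, it differs from $1$ by at most
$C_n\lvert z\rvert$. The same holds for $YX_0^{-1}$.

After decreasing $r_n$, Gaussian elimination gives $XX_0^{-1}=L_1V_1$ and
$YX_0^{-1}=LV_2$, with $L_1,L$ lower unitriangular and $V_1,V_2$ upper
triangular. Then $L^{-1}AL=(L^{-1}L_1)(V_1V_2^{-1})$. Its leading minors
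are the quotients of those just estimated.
\end{proof}

\subsection{A rotating projection}

For a positive integer $t$ and $n\geq2$, put
\begin{equation}
w(z)=2t\arctan\frac z2,\qquad
x=(\cos w,\sin w,0,\ldots,0)^T,\qquad
A_t=I_n+\frac z2\,xx^T .
\label{eq:example}
\end{equation}
The entries of $x$ belong to $\mathcal R$, because
$e^{iw}=\bigl((2+iz)/(2-iz)\bigr)^t$. Since $x^Tx=1$, the eigenvalues of
$A_t$ are $1$ and $1+z/2$. Hence $A_t\in\Acut$.

\begin{prop}[Failure of four factors]\label{prop:notfour}
If $2\leq n\leq4$ and $t$ is sufficiently large, then
$A_t\notin\mathcal P_n^4$.
\end{prop}

\begin{proof}
Suppose that $A_t\in\mathcal P_n^4$, and take $S$ and $L$ from
Proposition~\ref{prop:local}. Put $\xi=L^{-1}S^{-1}x$ and $\zeta^T=x^TSL$.
The $j$th leading minor in that proposition is
\[
1+\frac z2\sum_{i\leq j}\xi_i\zeta_i .
\]
The holomorphic functions $\xi_i\zeta_i$ are thus bounded by $4C_n$ on
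$\lvert z\rvert<r_n$, and their sum is $1$. One of them has modulus at
least $1/n$ at the origin. By the Schwarz lemma, it has no zero in a disk
$\lvert z\rvert<r'$, where $r'$ depends only on $n$. Let $i$ be its index.

For large $t$, the angle $w$ covers $[0,2\pi]$ as $z$ runs through
$[0,r')$. Since $L$ is lower unitriangular,
\[
\xi_1=\phi_1x,\qquad \xi_2=\phi_2x+\ell\,\phi_1x,
\]
where $\phi_1,\phi_2$ are constant real rows and $\ell$ is real and
continuous on $[0,r')$. The function $\xi_1$ vanishes at two angles $w_0$
and $w_0+\pi$ in $[0,2\pi]$. At these angles $x$, and hence $\xi_2$, takes
opposite values. So $\xi_2$ also has a zero in $[0,r')$. The same argument
applies to $\zeta_n$ and $\zeta_{n-1}$. Therefore $3\leq i\leq n-2$, which
requires $n\geq5$.
\end{proof}

Propositions~\ref{prop:five}, \ref{prop:four}, \ref{prop:notthree}
and~\ref{prop:notfour} complete the proof of Theorem~\ref{thm:main}.

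\begin{rem}
Let $A_t$ be the $2\times2$ matrix \eqref{eq:example}, with $t$ large. Then
$A_t\oplus I_m$ is a product of four real-rational SPR matrices if and only
if $m\geq3$. The first index that escapes the obstruction is $i=3$, which
is the position given to $\beta$ in Proposition~\ref{prop:four}.
\end{rem}

\begin{cor}[Multiplier chains]
Let a controller stabilize an $n\times n$ affine right-coprime factor
segment as in \cite{Qiu}, with endpoint closed-loop matrices $\Delta_0$ and
$\Delta_1$. There are $M_0,\ldots,M_{\kappa(n)}\in\GL_n(\mathcal R)$, with
$M_0=\Delta_0$ and $M_{\kappa(n)}=\Delta_1$, such that every
$M_{j-1}^{-1}M_j$ is SPR. No smaller length serves all pairs of a segment
and a common stabilizer.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\Delta_0^{-1}\Delta_1\in\Acut$.
Conversely, every $A\in\Acut$ occurs as this quotient. Take the zero
controller and the endpoint factors $(N_0,D_0)=(0,I)$ and
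$(N_1,D_1)=(I,A)$. All denominators of this segment are unimodular, and its
endpoint block has determinant $\pm1$.
\end{proof}

\section{The count without the spectral cut}

\begin{thm}[Determinant one]\label{thm:SL}
If $n\geq4$, then $\SL_n(\mathcal R)\subset\mathcal P_n^5$. For every
$n\geq2$, some matrix in $\SL_n(\mathbb R[z])$ is not unimodularly similar
to any element of $\mathcal P_n^4$.
\end{thm}

\begin{proof}
\emph{Lower bound.} Write $e^{2\pi i/n}I$ as a product of elementary
unitriangular matrices. Replace each off-diagonal parameter $a+ib$ by
$-aw^2+bw$. This gives $W\in\SL_n(\mathbb R[w])$ with $W(0)=I$ and
$W(i)=e^{2\pi i/n}I$. Every matrix unimodularly similar to $W(tz)$ takes
these two values at $0$ and $i/t$. For large $t$,
Proposition~\ref{prop:local} excludes it from $\mathcal P_n^4$.

For the upper bound we use reductions with $g=1$. With
$A=\left[\begin{smallmatrix}a&b\\c&E\end{smallmatrix}\right]$, they are the
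matrices $A'=E+c(uE-b)$ with $uc=a-1$.

\emph{Size three.} We first show that $A\in\SL_3(\OO)$ lies in
$\mathcal T_3$ if $a<0$ on $\II$. On $\II$ we have $A'=(I+cu)\Sigma$, where
$\Sigma=E-cb/a$ is unchanged by \eqref{eq:Lell}. Let $\theta$ be a
continuous polar angle of $\Sigma e_1$, and put
$c_*=(-\sin\frac\theta2,\cos\frac\theta2)^T$. The values $c=c_*$ and
$u=(a-1)c_*^T$ would give
\[
A'_{11}=\lVert\Sigma e_1\rVert
\bigl(\cos^2\tfrac\theta2-a\sin^2\tfrac\theta2\bigr)>0 .
\]
By \eqref{eq:Lell} with a polynomial $\ell$, make $c$ uniformly close to
$c_*$ on $\II$ and, by general position, nowhere zero on $\cD$. Selection
then gives a reduction with $A'_{11}>0$ on $\II$, and Lemma~\ref{lem:two}
applies.

Let $J$ reverse the coordinates. The automorphism $A\mapsto JA^{-T}J$
preserves $\mathcal T_3$. Hence $(A^{-1})_{33}<0$ on $\II$ also implies
$A\in\mathcal T_3$.

\emph{Induction.} Say that $A\in\SL_n(\OO)$ satisfies $(*)$ if neither
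$Ae_1$ nor $A^Te_1$ is a multiple of $e_n$ at any point of $\II$. This
holds whenever $(A^{-1})_{nn}$ has no zero on $\II$. Let $n\geq4$ and
assume $(*)$. The last row $(\psi_1,\psi')$ of $A^{-1}$ has $\psi'\neq0$ on
$\II$. The operation \eqref{eq:Lell} replaces $\psi_1$ by
$\psi_1-\psi'\ell$, so by selection we can make $(A^{-1})_{n1}>0$ on $\II$.

A further small constant $\ell$ ensures that $c_1$ and $c_2$ vanish
together only at zeros of $a$. Indeed, if $a\not\equiv0$, first make
$c_1\not\equiv0$ and then avoid finitely many values of $\ell_2$. At zeros
of $a$ the first column has not changed. Hence $c$ is nowhere zero on
$\cD$, and on $\II$ it is never a multiple of the last basis vector.

By \eqref{eq:reduction}, the lower part of $A^{-1}e_1$ is $-A'^{-1}c$. So
\eqref{eq:freedom} adds $(A^{-1})_{n1}v_{n-1}$ to the last diagonal entry
of $A'^{-1}$. At each point of $\II$, the constraint $vc=0$ leaves
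$v_{n-1}$ free. Selection therefore makes that entry negative on $\II$.
Then $A'$ satisfies $(*)$, and the process continues down to size three.
Thus $(*)$ implies $A\in\mathcal T_n$.

\emph{Choice of basis.} Let $A\in\SL_n(\mathcal R)$ be arbitrary. Choose a
real vector $s_2$ so that $s_2^TAe_1$ and $s_2^TA^Te_1$ are not identically
zero. Choose $s_3$ so that $s_3^TAe_1$ and $s_3^TA^Te_1$ are nonzero at
their respective zeros. Generic choices extend to a matrix
$S=[\,e_1\ s_2\ s_3\ \cdots\,]\in\SL_n(\mathbb R)$, and $S^TAS$ satisfies
$(*)$. Lemma~\ref{lem:scaling} and congruence invariance give
$A\in\mathcal P_n^5$.
\end{proof}

\section{Scope and conclusion}

For $n\geq2$, the unimodular similarity in the double-Cayley factorization
cannot be omitted, but it can be exchanged for further Cayley factors.
Three more are needed in sizes two, three and four, and two more in every
larger size. The exact counts rest on a relation between four SPR factors
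and three triangular ones. Diagonal scaling gives one direction, and
Proposition~\ref{prop:local} is a local converse.

The counts are worst-case values over a class, and we do not compute the
least number of factors of an individual matrix. Real coefficients are used
in Proposition~\ref{prop:notfour}, so the values are not claimed for
complex factors. The upper bound of Theorem~\ref{thm:SL} is not asserted
for $n=2,3$. The constructions use approximation and strong diagonal
scaling, and they give no control of degree or conditioning.

\appendix

\section{Proof of Lemma~\ref{lem:normal}}
\label{app:normal}

Write $X=P_1P_0^{-1}$ with $P_0,P_1$ SPR. Let $b_j$ and $K_j$ be as in
\eqref{eq:harnack}, and put $c_j=b_jP_j(0)^{-1}$. Then
\begin{equation}
X=(I+b_1K_1c_1)\,X_0\,(I+b_0K_0c_0)^{-1}.
\label{eq:Xform}
\end{equation}
Put $Z=H^{-2}X_0$. It commutes with every $\pi_a$, and its eigenvalues have
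moduli in $[4^{-n},1]$.

\subsection{A resolvent estimate}

We claim that, in the Euclidean norm,
\begin{equation}
\lVert c_iZ^m\pi_ab_j\rVert\leq C_n\,\rho_a^{(j-i)/2},
\qquad i,j\in\{0,1\},\quad 0\leq m<n .
\label{eq:markov}
\end{equation}
Multiplying $P_0$ by $\rho_a$ divides $X_0$ by $\rho_a$, multiplies $b_0$
by $\rho_a^{1/2}$, and divides $c_0$ by $\rho_a^{1/2}$. It therefore
suffices to treat $\rho_a=1$. Consider
\[
\Phi_{ij}(\lambda)=b_i\bigl(P_1(0)-\lambda P_0(0)\bigr)^{-1}b_j
=c_iX_0^{\,i}(X_0-\lambda I)^{-1}b_j .
\]
For $\lambda\in[-2,-1]$, the symmetric part $R$ of $P_1(0)-\lambda P_0(0)$
dominates both $b_0^2$ and $b_1^2$. The matrix
$R^{-1/2}(P_1(0)-\lambda P_0(0))R^{-1/2}$ is the identity plus a
skew-symmetric matrix, so its inverse is a contraction. Hence
$\lVert\Phi_{ij}\rVert\leq1$ on $[-2,-1]$.

Put $\chi(\lambda)=\prod_\mu(\lambda-\mu)/(1+\lvert\mu\rvert)$, where $\mu$
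runs over the $n$ eigenvalues of $X_0$. The matrix polynomial
$\chi\Phi_{ij}$ has degree less than $n$ and norm at most $2^n$ on
$[-2,-1]$. By Lagrange interpolation, its norm is at most $C_n$ on
$\lvert\lambda\rvert\leq2$.

Let $\rho'\geq4^{-n}$ be the smallest modulus in group $a$, and let
$\Gamma$ be the boundary of the annulus
$\rho'/2\leq\lvert\lambda\rvert\leq2$. Eigenvalues in other groups have
modulus greater than $4$ or less than $\rho'/4$. Thus
$\lvert\chi\rvert\geq1/C_n$ on $\Gamma$, and so
$\lVert\Phi_{ij}\rVert\leq C_n$ there. Integrating
$\lambda^{m-i}\Phi_{ij}(\lambda)$ over $\Gamma$ proves \eqref{eq:markov}.

\subsection{The inner product}

Define
\[
\lVert x\rVert_*^2=\sum_a\sum_{i=0}^1\sum_{m=0}^{n-1}
\rho_a^{\,i-1}\,\lVert c_iZ^m\pi_ax\rVert^2 .
\]
All matrices here are real, and the $c_i$ are invertible. This norm
therefore comes from a real inner product, in which the ranges of the
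$\pi_a$ are orthogonal. By the Cayley--Hamilton theorem, $Z^n$ and $Z^{-1}$
are combinations of $I,\ldots,Z^{n-1}$ with coefficients bounded by $C_n$.
Hence $\lVert Z^{\pm1}\rVert_*\leq C_n$. The definition of the norm gives
\[
\lVert c_1x\rVert\leq\sqrt n\,\lVert x\rVert_*,\qquad
\lVert c_0H^{-1}x\rVert\leq\sqrt n\,\lVert x\rVert_*,
\]
and \eqref{eq:markov} gives
\[
\lVert b_1x\rVert_*\leq C_n\lVert x\rVert,\qquad
\lVert Hb_0x\rVert_*\leq C_n\lVert x\rVert .
\]
By \eqref{eq:harnack}, the matrices
\[
E_1=b_1K_1c_1,\qquad E_0=ZHb_0K_0c_0H^{-1}Z^{-1}
\]
thus have $*$-norm at most $C_n\lvert z\rvert$ for
$\lvert z\rvert\leq\frac12$. Since $X_0=H^2Z$, equation \eqref{eq:Xform}
becomes
\[
XX_0^{-1}=(I+E_1)\,H\,(I+E_0)^{-1}H^{-1}.
\]
Take $E_2=(I+E_0)^{-1}-I$, and take $r_n$ so small that
$\lVert E_0\rVert_*\leq\frac12$ for $\lvert z\rvert<r_n$. \qed

\end{document}
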